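# Gathering Time of Guided Agents in Cyclic Pursuit: How a Few Leaders Can Speed Up the Swarm

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines how long $n$ unit-speed "bugs" in planar cyclic pursuit need to gather when a constant velocity signal of magnitude $\varepsilon$ is broadcast and $k\ge1$ of them, the leaders, detect it. A bug merges with its prey on capture, and the merged bug follows the signal if either of the two did. We assume $0<\varepsilon\le\bar\varepsilon<1$, allow constants to depend on $\bar\varepsilon$, and measure time in units of the initial perimeter.

When no agent or every agent detects the signal, the worst-case gathering time is known to be of order $n$. We show that with $k$ leaders it is of order $\min\{n,\,k+\varepsilon^{-2}\}$. Thus *a single leader gathers the swarm within a time that does not depend on the number of agents*.

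For a start on a regular polygon, the best choice of leaders gives order $\min\{n,\,\varepsilon^{-1}\}$. If in addition $\varepsilon$ is below an absolute constant, $k$ evenly spread leaders give order $\min\{n,\,k+1/(k\varepsilon^2)\}$. Under the same assumptions, $k\ge2$ random leaders give this order up to a factor $\log k$, with probability at least $1-1/k$.

## Symbols and Abbreviations

- $n\ge3$: number of agents, indexed modulo $n$
- $p_i=(x_i,y_i)$, $u_i$, $v_i$: position, heading and velocity of agent $i$
- $z_i=p_{i+1}-p_i$: link $i$, of length $d_i=\|z_i\|$
- $L=\sum_i d_i$: perimeter, with initial value $L_0$
- $U_c=(\varepsilon,0)$: broadcast velocity
- $N^l$: set of leaders, of size $k$
- $b_i$: flag, equal to 1 if agent $i$ currently follows the signal and 0 otherwise
- $G$: largest initial length of the pursuit polygon between consecutive leaders
- $T_m$: gathering time, the first time at which $L=0$
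- $T_f$: first time at which all flags equal 1
- $c,C$: positive constants depending only on $\bar\varepsilon$, which may change from line to line
- $X\asymp Y$: $cY\le X\le CY$

## 1 Introduction

We work with the model of Segall and Bruckstein [7]. Agent $i$ chases agent $i+1$ in the plane at unit speed, and the agents of a nonempty set $N^l$ add a broadcast velocity $U_c$ to their motion. Both $N^l$ and $U_c$ are constant in time, and

$$0<\varepsilon=\|U_c\|\le\bar\varepsilon<1 .$$

Call link $i$ *open* if $d_i>0$. All links are open at $t=0$. When $d_i$ reaches zero, agent $i$ captures agent $i+1$ and the link stays closed. A *cluster* is a maximal run of agents joined by closed links.

We set $b_i=1$ if the cluster of $i$ contains a leader. Otherwise $b_i=0$, and $i$ is a *follower*. Let $u_i$ be the unit vector along the open link leaving the cluster of $i$. Until the gathering time,

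$$\dot p_i=v_i=u_i+b_iU_c. \tag{1}$$

Velocities are bounded, the equations are smooth between captures, and there are fewer than $n$ capture times. The motion is therefore well defined. After $T_m$ the swarm is one point moving with velocity $U_c$, so $T_m$ is the time the controller must wait to have the whole swarm in hand.

We ask whether the signal delays this moment or brings it forward. A leader is faster than a follower when it heads along $U_c$ and slower when it heads against it, so the signal looks like a mere disturbance. It turns out that partial detection can shorten the gathering time by an unbounded factor.

### 1.1 Literature survey and our contribution

#### 1.1.1 Pursuit without external input

Bruckstein, Cohen and Efrat [1] proved that the bugs gather in finite time. Richardson [6] obtained $T_m\le2nL_0$. Gekhtman [3, Section 3] gives a bound with a better constant, and records that on a regular polygon

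$$T_m=\frac{L_0}{n(1-\cos(2\pi/n))}\sim\frac{nL_0}{2\pi^2}.$$

The order $nL_0$ is therefore optimal. Mukherjee and Kumar [4] obtain times that do not grow with $n$, but for a different law, which applies a sign function to each coordinate separately.

#### 1.1.2 Pursuit with broadcast control

For linear cyclic pursuit, the explicit solution in [7] shows that the broadcast changes the limiting motion but not the exponential rates of convergence. For the bugs model, Segall and Bruckstein [7] prove

$$T_m\le\frac{2nL_0}{1-2n^2\varepsilon}\qquad\text{if }\varepsilon<\frac1{2n^2}.$$

They also observe that a signal detected by all agents leaves $T_m$ unchanged. A survey of broadcast guidance is given in [8].

Their bound is at least linear in $n$ and worsens as the signal grows. We know of no earlier result in which the broadcast improves the order of the gathering time. Our contribution is such a result, with matching lower bounds.

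Several tools are borrowed. Adding a linear function to a distance is the classical device for Bouguer's pursuit problem, see [5]. Inequality (5) below is a virial estimate of the kind used in mechanics. Tracking the enclosed area is standard for curve shortening [2], whose resemblance to cyclic pursuit is noted in [3]. Lemma 2.2 adapts Richardson's argument.

### 1.2 Paper outline and main results

- Section 2 develops estimates that remain valid through captures.
- Section 3 proves that $T_m\le C\min\{nL_0,\ kL_0+G/\varepsilon^2\}$ for all initial positions and all nonempty sets of leaders (Theorem 3.3).
- Section 4 proves that the worst case is of order $L_0\min\{n,\ k+\varepsilon^{-2}\}$ (Theorem 4.4). For the regular polygon it finds the best achievable order (Theorem 4.3) and, for small $\varepsilon$, the dependence on the number of evenly spread or random leaders (Theorem 4.6).
- Section 5 illustrates the results.

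## 2 Properties of the "bugs" model with broadcast control

Derivatives are taken at times $t<T_m$ other than capture times. Differential inequalities are meant almost everywhere.

### 2.1 Behaviour of a single link

Put

$$\delta_i=v_{i+1}-v_i=\dot z_i,\qquad E=\sum_i\|\delta_i\|^2,\qquad h_i=U_c\cdot(v_i-U_c/2).$$

On a closed link, $z_i=\delta_i=0$ and $b_i=b_{i+1}$. Hence $z_i=d_iu_i$ and $\dot d_i=u_i\cdot\delta_i$ for every $i$. As in [7], the inequality $u_i\cdot u_{i+1}\le1$ gives

$$\dot d_i\le(b_{i+1}-b_i)\,U_c\cdot u_i. \tag{2}$$

We also have $u_i+\delta_i=v_{i+1}-b_iU_c$ and $\|v_{i+1}-b_{i+1}U_c\|=1$. Therefore $\|u_i+\delta_i\|^2-1=2(b_{i+1}-b_i)h_{i+1}$, that is,

$$\dot d_i=-\tfrac12\|\delta_i\|^2+(b_{i+1}-b_i)h_{i+1}. \tag{3}$$

In particular, a link whose ends carry equal flags cannot grow.

Let $I(t)=\{i: b_i=1\text{ or }b_{i+1}=1\}$. Flags change only from 0 to 1, so $I$ grows with time. At most $k$ clusters contain a leader. Thus

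$$I\text{ has at most }2k\text{ open links, and }d_i\le d_i(0)\text{ until }i\text{ enters }I. \tag{4}$$

### 2.2 A weighted length

A *stretch* is the set of links $a,\dots,a'-1$ between consecutive leaders $a<a'$, where $a'=a+n$ if $k=1$. The longest stretch has initial length $G$, so $L_0/k\le G\le L_0$.

Let $\kappa=(1-\varepsilon)/2$, $\gamma=(1+\varepsilon)/2$ and $K=3/\kappa$. Define

$$\varphi_i=d_i-(1-b_i)\,U_c\cdot z_i+\gamma(1-b_i-b_{i+1})\,d_i,$$

$$f_i=\tfrac12\big(\|v_i-U_c\|^2-1\big)=(1-b_i)\big(\varepsilon^2/2-U_c\cdot u_i\big).$$

The last term of $\varphi_i$ pays for the changes of flags at captures.

**Lemma 2.1.**

(a) $\kappa d_i\le\varphi_i\le3d_i$ and $\varphi_i\ge(\kappa+f_i)d_i$.

(b) $\dot\varphi_i\le f_{i+1}-f_i-\frac\kappa2\|\delta_i\|^2$, and $\varphi_i$ never jumps upward.

(c) The length of a stretch never exceeds $K$ times its initial length. Moreover,
$$L\le KL_0,\qquad\int_0^{T_m}E\,dt\le2KL_0.$$

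*Proof.* (a) If $b_i=1$, then $f_i=0$ and $\varphi_i$ equals $d_i$ or $\kappa d_i$. If $b_i=0$, then $(1-U_c\cdot u_i)d_i\le\varphi_i\le3d_i$. The factor $1-U_c\cdot u_i$ is at least $\kappa$, and it equals $f_i+1-\varepsilon^2/2\ge f_i+\kappa$.

(b) The first two terms of $\varphi_i$ have derivative

$$(v_i-U_c)\cdot\delta_i=f_{i+1}-f_i-\tfrac12\|\delta_i\|^2.$$

The third term vanishes unless $b_i=b_{i+1}$. By (3), its derivative is at most $\frac\gamma2\|\delta_i\|^2$, and $1-\gamma=\kappa$.

When $b_i$ switches to 1, $\varphi_i$ changes by $U_c\cdot z_i-\gamma d_i\le0$. When $b_{i+1}$ switches, it changes by $-\gamma d_i\le0$. Simultaneous changes add.

(c) Since $f_a=0$ for every leader $a$, the sum of $\varphi_i$ over a stretch is non-increasing. With (a), this gives the bounds on lengths. Summing (b) over all links gives $\frac\kappa2\int E\le\sum_i\varphi_i(0)\le3L_0$. ∎

**Lemma 2.2.** $T_m\le3KnL_0$ and $T_m-T_f\le3KkL_0$.

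The proof follows [6] and is given in Appendix A.

### 2.3 A moving reference point

**Lemma 2.3.**

(a) The functions $\min_ix_i$ and $\min_iy_i$ are non-decreasing. The functions $\max_ix_i-\varepsilon t$ and $\max_iy_i$ are non-increasing.

(b) There is a Lipschitz path $r(t)$, $0\le t\le T_m$, such that $\|p_i-r\|\le L/2$ for all $i$, and $\dot r=\beta(t)U_c$ with $0\le\beta\le1$.

(c) For every $i$,

$$\frac d{dt}\big[z_i\cdot(p_i-r)\big]\ge(1-\varepsilon)d_i-\frac L2\|\delta_i\|. \tag{5}$$

*Proof.* (a) Every heading points at another agent. So at an agent of minimal abscissa we have $\dot x_i\ge b_i\varepsilon\ge0$, and at one of maximal abscissa $\dot x_i\le\varepsilon$. The ordinates are treated in the same way.

(b) Let $y^*$ be the ordinate of the gathering point, and put $r=(\xi,y^*)$ with

$$\xi(t)=\max_{0\le s\le T_m}\Big(\min_ix_i(s)-\varepsilon\max\{s-t,0\}\Big).$$

This is a maximum of functions of $t$ with slopes in $[0,\varepsilon]$, so $0\le\dot\xi\le\varepsilon$. Taking $s=t$ gives $\xi\ge\min_ix_i$. Part (a) gives $\xi\le\max_ix_i$ and $\min_iy_i\le y^*\le\max_iy_i$. Thus $r$ lies in the bounding box of the agents. The triangle inequality for the vectors $(|x_{i+1}-x_i|,|y_{i+1}-y_i|)$ shows that the diagonal of this box is at most $L/2$.

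(c) The derivative equals $\delta_i\cdot(p_i-r)+d_i\big(1+(b_i-\beta)U_c\cdot u_i\big)$. ∎

## 3 Gathering within a time independent of $n$

The proof sets two facts against each other. As long as a follower survives, the swarm must advance along $U_c$ at an average speed of about $\varepsilon/2$ or more. A few leaders, however, cannot tow it that fast for long.

### 3.1 The effect of a surviving follower

**Lemma 3.1.** Let $a<a'$ be consecutive leaders, and suppose that $b_j(t)=0$ for some $a<j<a'$. Then

$$x_{a'}(t)-x_{a'}(0)\ge\frac{\varepsilon t}2-\frac G\varepsilon,\qquad x_a(t)-x_a(0)\le\varepsilon t+\frac G\varepsilon.$$

*Proof.* Throughout $[0,t]$, the flags of $j,\dots,a'$ read $0,\dots,0,1,\dots,1$, and the ones belong to agents merged with $a'$. By (3),

$$\frac d{dt}\sum_{i=j}^{a'-1}d_i\le h_{a'}=\varepsilon\dot x_{a'}-\varepsilon^2/2.$$

Likewise, the flags of $a,\dots,j$ read $1,\dots,1,0,\dots,0$, and (2) gives

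$$\frac d{dt}\sum_{i=a}^{j-1}d_i\le-U_c\cdot u_a=\varepsilon^2-\varepsilon\dot x_a.$$

Each sum starts at no more than $G$ and stays non-negative. Integration gives the two claims. ∎

### 3.2 The drift of the swarm

**Lemma 3.2.** For all $i$ and all $t<T_m$,

$$|x_i(t)-x_i(0)|\le C\big(L_0+\varepsilon\sqrt{kL_0t}\big).$$

*Proof.* Put $D=\sum_{i\in I}d_i$ and $S=\sum_{i\in I}\|\delta_i\|$. By (4), $S\le\sqrt{2kE}$. Lemma 2.1(c) and the Cauchy–Schwarz inequality then give

$$\int_0^tS\le2\sqrt{KkL_0t}. \tag{6}$$

Note that $|h_i|\le2\varepsilon$ and $|h_{i+1}-h_i|\le\varepsilon\|\delta_i\|$.

*Step 1: the share of the perimeter held by links in $I$.* Summing (3) by parts gives $\dot L=-E/2-\sum_ib_i(h_{i+1}-h_i)$. Hence $|\dot L|\le E/2+\varepsilon S$. Consider

$$W=\frac1L\sum_{i\in I}z_i\cdot(p_i-r),\qquad|W|\le\frac L2.$$

By (5),

$$\dot W\ge(1-\varepsilon)\frac DL-\frac S2-\frac{|\dot L|}2\ge(1-\varepsilon)\frac DL-S-\frac E4.$$

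The function $W$ jumps only when a link $i$ enters $I$. By (4), that link contributes a jump of size at most $d_i(0)/2$. The jumps therefore total at most $L_0/2$. Integrating, and using (6) and Lemma 2.1(c), we get

$$\int_0^t\frac DL\le C\big(L_0+\sqrt{kL_0t}\big). \tag{7}$$

*Step 2: the motion of a weighted centre.* Let $q=L^{-1}\sum_id_ix_i$. This function is continuous through captures, and

$$L\dot q=\sum_id_i\dot x_i+\sum_i\dot d_i(x_i-q).$$

Since $\sum_id_iu_i=\sum_iz_i=0$, the first sum equals $\varepsilon\sum_ib_id_i$, which lies in $[0,\varepsilon D]$. By (3) and summation by parts, the second sum equals

$$-\frac12\sum_i\|\delta_i\|^2(x_i-q)-\sum_ib_i\big[h_i(x_i-x_{i-1})+(h_{i+1}-h_i)(x_i-q)\big].$$

We have $|x_i-q|\le L/2$, and $b_i=1$ implies $i-1,i\in I$. Therefore

$$|\dot q|\le3\varepsilon\frac DL+\frac{\varepsilon S}2+\frac E4.$$

By (6), (7) and Lemma 2.1(c), $|q(t)-q(0)|\le C(L_0+\varepsilon\sqrt{kL_0t})$. The lemma follows because $|x_i-q|\le KL_0/2$. ∎

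### 3.3 The upper bound

**Theorem 3.3.** Let $0<\varepsilon\le\bar\varepsilon<1$. For all initial positions and every set of $k\ge1$ leaders:

(a) $\displaystyle T_m\le\Big(\frac{\sqrt{2G}}\varepsilon+C\sqrt{kL_0}\Big)^2$;

(b) $\displaystyle T_m\le C\min\Big\{nL_0,\ kL_0+\frac G{\varepsilon^2}\Big\}\le CL_0\min\{n,\ k+\varepsilon^{-2}\}$.

*Proof.* (a) Put $\alpha=\sqrt{2G}/\varepsilon$ and $\lambda=\sqrt{kL_0}$. Since $G\ge L_0/k$, we have $L_0/\varepsilon\le\alpha\lambda$. At any time $t<T_f$ some follower survives, so Lemmas 3.1 and 3.2 give

$$\frac{\varepsilon t}2-\frac G\varepsilon\le C\big(L_0+\varepsilon\lambda\sqrt t\big).$$

Multiplying by $2/\varepsilon$ gives $t-\alpha^2\le C\lambda(\alpha+\sqrt t)$, and hence $\sqrt t\le\alpha+C\lambda$. Thus $T_f\le(\alpha+C\lambda)^2$. By Lemma 2.2, $T_m\le T_f+3K\lambda^2$.

(b) Combine (a), Lemma 2.2 and $G\le L_0$. ∎

*Remark 3.1.* With one leader, (a) gives $T_m\le(2+C\varepsilon)L_0/\varepsilon^2$ for every $n$. By Lemmas 3.2 and 2.3(a), the gathering point then lies within $CL_0$ of the initial positions.

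## 4 Sharpness of the bound

Multiplying all lengths and times by one factor preserves (1). In the proofs of this section we therefore take $L_0=1$.

### 4.1 Growth of links and loss of area

A link between a leader and a follower may grow. We first show that it cannot grow much, however long the pursuit lasts.

**Lemma 4.1.** $d_i(t)\le C\big(d_i(0)+\varepsilon L_0\big)$ for all $i$ and $t$.

*Proof.* The flags $b_i$ and $b_{i+1}$ differ on at most one time interval $J$, and outside $J$ the length $d_i$ does not increase. On $J$ the sign $\sigma=b_{i+1}-b_i$ is constant. Put $R=KL_0/2$ and

$$\Psi=d_i-\sigma\,U_c\cdot(p_{i+1}-r)-\frac\varepsilon R\,z_i\cdot(p_i-r).$$

This function is continuous on $J$, and $|\Psi-d_i|\le\varepsilon R+\varepsilon d_i$. By (3) and (5),

$$\dot\Psi\le-\tfrac12\|\delta_i\|^2+\sigma\big(\beta-\tfrac12\big)\varepsilon^2+\varepsilon\|\delta_i\|-\frac{\varepsilon(1-\varepsilon)}Rd_i\le\varepsilon^2-\frac{\varepsilon(1-\varepsilon)}Rd_i.$$

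So $\dot\Psi\le0$ whenever $d_i\ge d^*:=\varepsilon R/(1-\varepsilon)$.

Given $t\in J$, let $s\le t$ be the last time in $J$ with $d_i(s)\le d^*$, or the start of $J$ if there is none. Then $d_i(s)\le\max\{d^*,d_i(0)\}$ and $\Psi(t)\le\Psi(s)$. It follows that $(1-\varepsilon)d_i(t)\le(1+\varepsilon)d_i(s)+2\varepsilon R$. ∎

Let $A=\frac12\sum_ip_i\times p_{i+1}$ be the signed area of the pursuit polygon, where $\times$ is the scalar cross product. Put

$$Z=\sum_ib_iz_i=-\sum_i(1-b_i)z_i,\qquad Q=\sup_t\sum_id_i(t)^2.$$

For $L_0=1$, Lemma 2.1(c) gives

$$\|Z\|\le K,\qquad Q\le K^2G. \tag{8}$$

A regular $N$-gon of perimeter 1 has area $1/(4N\tan(\pi/N))\ge1/(12\sqrt3)>1/21$.

**Lemma 4.2.** Let $L_0=1$.

(a) $|A(t)-A(0)|\le\varepsilon\int_0^t\|Z\|+\sqrt{KQt}$ for $t\le T_m$.

(b) If $|A(0)|\ge1/21$, $Q\le\mu$, and $\varepsilon\|Z\|\le\mu$ at all times, then $T_m\ge c/\mu$.

*Proof.* (a) Since $u_i\times z_i=0$,

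$$\dot A=\frac12\sum_i(v_i+v_{i+1})\times z_i=U_c\times Z+\frac12\sum_i\delta_i\times z_i.$$

The last term has absolute value at most $\frac12\sqrt{QE}$. Integrate, using the Cauchy–Schwarz inequality and Lemma 2.1(c).

(b) Since $A(T_m)=0$, part (a) gives $1/21\le\mu T_m+\sqrt{K\mu T_m}$. ∎

### 4.2 The best leaders and the worst start

We call the leaders *evenly spread* if every stretch has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ links. On a regular polygon this gives $G\le2L_0/k$.

**Theorem 4.3.** Let $0<\varepsilon\le\bar\varepsilon<1$, and let the agents start in order at the vertices of a regular $n$-gon.

(a) For every set of $k\ge1$ leaders,
$$T_m\ge cL_0\min\Big\{n,\ \frac1\varepsilon+\frac1{k\varepsilon^2}\Big\}.$$

(b) The minimum of $T_m$ over all nonempty sets of leaders is $\asymp L_0\min\{n,1/\varepsilon\}$. This order is attained by $\min\{n,\lceil1/\varepsilon\rceil\}$ evenly spread leaders.

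*Proof.* (a) By Lemma 4.1, every link has length at most $C(1/n+\varepsilon)$.

If $k\varepsilon\ge1$, use $Q\le K\sup_{i,t}d_i(t)\le C(1/n+\varepsilon)$ and $\varepsilon\|Z\|\le K\varepsilon$.

If $k\varepsilon<1$, use (4). Links outside $I$ have length at most $1/n$, and $I$ has at most $2k$ open links. Hence

$$Q\le\frac1n+Ck\Big(\frac1n+\varepsilon\Big)^2\le C\Big(\frac1n+k\varepsilon^2\Big),\qquad\varepsilon\|Z\|\le Ck\varepsilon\Big(\frac1n+\varepsilon\Big)\le C\Big(\frac1n+k\varepsilon^2\Big).$$

In both cases Lemma 4.2(b) applies with $\mu=C(1/n+\min\{\varepsilon,k\varepsilon^2\})$.

(b) The lower bound follows from (a). The upper bound is Theorem 3.3(b) with $G\le2/k$. ∎

**Theorem 4.4.** Let $0<\varepsilon\le\bar\varepsilon<1$ and $1\le k\le n$. Over all initial positions of perimeter $L_0$ and all sets of $k$ leaders,

$$\sup T_m\asymp L_0\min\{n,\ k+\varepsilon^{-2}\}.$$

*Proof.* The upper bound is Theorem 3.3(b). For the lower bound we use two configurations.

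*A start with $T_m\ge ck$.* For $k\le3$, use Theorem 4.3(a). For $k\ge4$, place $k-1$ leaders at the vertices of a regular $(k-1)$-gon. Place all followers, and after them the last leader, in order along the interior of one side. Then $G\le1/(k-1)$. All followers belong to one stretch, so $\|Z\|\le KG$. By (8), Lemma 4.2(b) applies with $\mu=C/k$.

If $k>n/2$, this completes the proof.

*A start with $T_m\ge c\min\{n,\varepsilon^{-2}\}$, for $k\le n/2$.* Take a regular $N$-gon with $N=n-k+1\ge\max\{3,n/2\}$. Place a leader at one vertex and followers at the others. Place the remaining $k-1$ leaders in order along the interior of the side leaving that vertex.

The $k-1$ links within this run of leaders never grow, so their total length stays at most $1/N$. Apart from them, $I$ has at most two open links, each of length at most $C(1/N+\varepsilon)$ by Lemma 4.1. The links outside $I$ number at most $N$ and have length at most $1/N$. So Lemma 4.2(b) applies with $\mu=C(1/n+\varepsilon^2)$.

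The larger of the two bounds is at least $c\min\{n,k+\varepsilon^{-2}\}$. ∎

### 4.3 The regular polygon with many leaders

It remains to show that, on the regular polygon, too many leaders slow the gathering down again. Closely spaced leaders soon absorb all followers. From then on the signal only translates the swarm.

In this subsection we take $\bar\varepsilon=1/2$. Then $K\le12$ and all constants are absolute.

**Lemma 4.5.** There is an absolute constant $\varepsilon_0\in(0,1/2]$ with the following property. Suppose the agents start in order on a regular $n$-gon, $\varepsilon\le\varepsilon_0$ and $G\le\varepsilon_0\varepsilon L_0$. Then

(a) $T_f\le10^4L_0$;

(b) $T_m\ge cL_0^2/G$.

*Proof.* (a) Put $t_1=10^4$. Suppose that a follower between the consecutive leaders $a<a'$ survives at time $t_1$. We show that all agents then lie in a thin vertical strip.

Consider either of the two choices

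$$w_i=x_i-x_a(0)-\varepsilon t-G/\varepsilon,\quad o=a,$$

$$w_i=x_{a'}(0)-G/\varepsilon-x_i,\quad o=a'.$$

On $[0,t_1]$ we have $w_o\le0$ by Lemma 3.1, and $w_i\le1$ for all $i$ by Lemma 2.3(a). On an open link, $\dot x_i=(x_{i+1}-x_i)/d_i+b_i\varepsilon$, so $\dot w_i\le(w_{i+1}-w_i)/d_i$. Define

$$M_i=\kappa tw_i+\sum_{j=o}^{i-1}\varphi_j,\qquad o\le i\le o+n.$$

By Lemma 2.1, $M_i(0)\le3$, no $M_i$ jumps upward, and $M_{o+n}\le3$ throughout. On a closed link, $M_i=M_{i+1}$. On an open link, Lemma 2.1(a),(b) and $f_o=0$ give

$$\dot M_i\le\kappa+f_i+\kappa t\,\frac{w_{i+1}-w_i}{d_i}\le\frac{M_{i+1}-M_i}{d_i}.$$

If $\max_iM_i>3$, the largest maximizing index $i$ satisfies $i<o+n$ and $M_{i+1}<M_i$. Link $i$ is then open and $\dot M_i<0$. At almost every time, the derivative of the maximum equals the derivative of each maximizing $M_i$. So the maximum cannot rise above 3, and $w_i(t_1)\le K/t_1$ for all $i$.

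We use this for both choices, together with $|x_a(0)-x_{a'}(0)|\le G$. At time $t_1$ the polygon lies in a vertical strip of width

$$\omega\le G+\varepsilon t_1+\frac{2G}\varepsilon+\frac{2K}{t_1}\le\varepsilon_0(t_1+3)+\frac{2K}{t_1}.$$

Let $x=x^*$ be the midline of the strip. Then

$$|A(t_1)|=\Big|\oint(x-x^*)\,dy\Big|\le\frac{K\omega}2\le6\varepsilon_0(t_1+3)+\frac1{42}.$$

On the other hand, Lemma 4.2(a), (8) and $G\le\varepsilon_0^2$ give

$$|A(t_1)|\ge\frac1{21}-K\varepsilon_0t_1-\varepsilon_0\sqrt{K^3t_1}.$$

For small enough $\varepsilon_0$ these two inequalities contradict each other.

(b) After $T_f$ we have $Z=0$. By (a), (8) and Lemma 4.2(a),

$$\frac1{21}\le K\varepsilon_0t_1+\sqrt{K^3GT_m}.$$

Choose $\varepsilon_0$ so that also $12\varepsilon_0t_1\le1/42$. ∎

**Theorem 4.6.** Let $0<\varepsilon\le\varepsilon_0$, and let the agents start in order on a regular $n$-gon. Put

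$$H=L_0\min\Big\{n,\ k+\frac1{k\varepsilon^2}\Big\},\qquad\rho=\frac{kG}{L_0}\ge1.$$

(a) For every set of $k\ge1$ leaders, $cH/\rho\le T_m\le C\rho H$.

(b) For evenly spread leaders, $T_m\asymp H$.

(c) If $N^l$ is a uniformly random set of size $k\ge2$, then with probability at least $1-1/k$,
$$\frac{cH}{\ln k}\le T_m\le CH\ln k.$$

*Proof.* (a) The upper bound is Theorem 3.3(b).

For the lower bound, we first show that $T_m\ge c/G=ck/\rho$. If $G\le\varepsilon_0\varepsilon$, this is Lemma 4.5(b). Otherwise $1/\varepsilon>\varepsilon_0/G$. Since also $n\ge1/G$, the claim follows from Theorem 4.3(a).

That theorem also gives $T_m\ge c\min\{n,1/(k\varepsilon^2)\}$. The two bounds together give $T_m\ge cH/\rho$.

(b) Here $\rho\le2$.

(c) By Appendix B, $\rho\le8\ln k$ with probability at least $1-1/k$. ∎

## 5 Illustration of the emergent behaviour

Take a regular polygon of perimeter 1, a signal with $\varepsilon\le\varepsilon_0$, and $n\ge\varepsilon^{-2}$ agents with evenly spread leaders. The first row below is classical, and the others follow from Theorem 4.6(b).

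| Number of leaders | Order of $T_m$ |
|---|---|
| $0$ | $n$ |
| $1$ | $\varepsilon^{-2}$ |
| $1\le k\le1/\varepsilon$ | $1/(k\varepsilon^2)$ |
| $\lceil1/\varepsilon\rceil$ | $1/\varepsilon$ |
| $1/\varepsilon\le k\le n$ | $k$ |

In linear cyclic pursuit, each additional leader brings the limiting velocity $(k/n)U_c$ closer to the commanded one [7]. In the bugs model, one leader already secures the final velocity $U_c$, and the number of leaders decides how soon the swarm gathers. In the setting of the table, the optimal number is of order $1/\varepsilon$, however large the swarm.

*Remark 5.1.* The constants have not been optimized, and we do not know whether the factor 2 in Remark 3.1 is best possible. The proofs do not cover $\varepsilon\ge1$, or changes of $U_c$ or $N^l$ before gathering.

## Appendix A: Proof of Lemma 2.2

This is the argument of [6, Lemma 1.1], combined with the bound on $\int E$ from Lemma 2.1(c).

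Let $t<T_m$, and let $N$ be the number of open links. Since $\sum_id_iu_i=0$, there is a $j$ with $u_1\cdot u_j\le0$. Then $\|v_1-v_j\|\ge\sqrt2-\varepsilon>\sqrt2-1$. Going from 1 to $j$ in both directions around the cycle gives $\sum_i\|\delta_i\|\ge2(\sqrt2-1)$. At most $N$ terms are nonzero, so

$$E\ge\frac{4(\sqrt2-1)^2}N\ge\frac2{3N}.$$

We always have $N\le n$. After $T_f$ every cluster contains a leader, so $N\le k$. Both claims now follow from $\int_0^{T_m}E\le2KL_0$. ∎

## Appendix B: The longest stretch for random leaders

Take the regular polygon with $L_0=1$, and put $s=8\ln k/k$. If $s\ge1$, then $G\le s$ always holds. Otherwise let $m=\lfloor sn\rfloor$. Since $sn\ge1$, we have $m\ge sn/2$.

If $G>s$, some leader is succeeded by $m$ consecutive followers. The expected number of such leaders is at most

$$k\Big(1-\frac mn\Big)^{k-1}\le ke^{-sk/4}=\frac1k.$$

Hence $\rho=kG\le8\ln k$ with probability at least $1-1/k$. ∎

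## References

[1] A. Bruckstein, N. Cohen, and A. Efrat. Ants, crickets and frogs in cyclic pursuit. Technical Report CIS-9105, Technion, 1991.

[2] M. Gage and R. Hamilton. The heat equation shrinking convex plane curves. *J. Differential Geom.*, 23:69–96, 1986.

[3] D. Gekhtman. Cyclic pursuit on compact manifolds. arXiv:1602.03259, 2016.

[4] D. Mukherjee and S. R. Kumar. Finite-time heterogeneous cyclic pursuit with application to target interception. arXiv:1811.10827, 2018.

[5] P. Nahin. *Chases and Escapes: The Mathematics of Pursuit and Evasion*. Princeton University Press, 2007.

[6] T. Richardson. Non-mutual captures in cyclic pursuit. *Annals of Mathematics and Artificial Intelligence*, 31:127–146, 2001.

[7] I. Segall and A. Bruckstein. Guidance of agents in cyclic pursuit. arXiv:2007.00949, 2020.

[8] I. Segall and A. Bruckstein. Broadcast guidance of multi-agent systems. *International Journal of Computers Communications & Control*, 17(1), article 4678, 2022.
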